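\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dt}{\mathrm{det}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\all}{\Lambda^{\mathrm{all}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title[The gain of randomization in optimization]{A short proof of the quadratic bound\\ on the gain of randomization in optimization}
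\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the computation of the supremum of a function from a convex and symmetric class. Krieg proved that the minimal
error of deterministic algorithms with $8n-1$ function values exceeds that of randomized algorithms with $n$ function
values by a factor of at most $22\,400\,n^2$, provided that $n\ge50$. We give a short and elementary proof, which works for
all $n$ and gives the factor $1920\,n^2$. The main simplification concerns the lower bound for randomized algorithms: we
compare the output with a threshold and bound the volume of the inputs that end up on the wrong side. This needs only a
homothety and Fubini's theorem. We also give a simpler example for Krieg's complementary result that the gain can be of
order $n^{3/2}/\log n$.
\end{abstract}

\maketitle

\section{Introduction and results}

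For a nonempty set $D$, we denote by $B(D)$ the space of all bounded functions $f\colon D\to\R$, equipped with the
uniform norm $\norm\cdot_\infty$. The task is to approximate
\[
 S(f):=\sup_{x\in D}f(x)
\]
from finitely many values of $f$, given that $f$ belongs to a nonempty class $F\subset B(D)$ which is convex and
symmetric ($F=-F$). Let $e_n^{\dt}(S,F)$ and $e_n^{\ran}(S,F)$ be the smallest worst-case errors that deterministic and
randomized algorithms can achieve with $n$ adaptively chosen function values. If randomized algorithms may evaluate
arbitrary linear functionals, we write $e_n^{\ran}(S,F,\all)$. Section~\ref{sec:prelim} has the definitions. The class
$F$ may be unbounded, and errors and widths take values in $[0,\infty]$.

The deterministic theory is due to Wasilkowski~\cite{Wa84} and Novak~\cite{No88}. A general limit on what can be gained
by randomization was found only recently by Krieg. The purpose of this paper is a simpler proof of his main result
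\cite[Theorem~1.1]{Kr26}, in the following form.

\begin{theorem}\label{thm:upper}
For every nonempty, convex and symmetric $F\subset B(D)$ and every $n\in\N$,
\[
 e_{8n-1}^{\dt}(S,F)\;\le\;1920\,n^2\,e_n^{\ran}(S,F,\all)\;\le\;1920\,n^2\,e_n^{\ran}(S,F).
\]
\end{theorem}

In \cite{Kr26} this is shown for $n\ge50$ and with the constant $22\,400$. It is complemented there by the next result,
\cite[Theorem~1.2]{Kr26}, which rules out any exponent below $3/2$. We give a shorter proof of it as well.

\begin{theorem}\label{thm:lower}
For all $m,n\in\N$ there are a set $D$ and a nonempty, bounded, convex and symmetric $F\subset B(D)$ such that, with an
absolute constant $C$,
\[
 e_m^{\dt}(S,F)\ge\frac18\qquad\text{and}\qquad e_n^{\ran}(S,F)\le C\,\frac{\log(n+1)}{n^{3/2}}.
\]
\end{theorem}

As in \cite{Kr26}, the two errors in Theorem~\ref{thm:upper} are linked by \emph{Bernstein widths}. For $d\in\N$, the
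width $b_{d-1}(F)$ is the supremum of all $\lambda>0$ such that $F$ contains the ball
$\{f\in V\colon\norm f_\infty\le\lambda\}$ of some $d$-dimensional subspace $V\subset B(D)$, where $\sup\emptyset:=0$.
Theorem~\ref{thm:upper} follows from the next statement, which corresponds to \cite[Theorem~1.3]{Kr26}.

\begin{theorem}\label{thm:bernstein}
For every nonempty, convex and symmetric $F\subset B(D)$ and every $n\in\N$,
\begin{align}
 e_{8n-1}^{\dt}(S,F)&\le32\,n\;b_{4n-1}(F),\label{eq:det}\\
 b_{4n-1}(F)&\le60\,n\;e_n^{\ran}(S,F,\all).\label{eq:ran}
\end{align}
\end{theorem}

The harder half is \eqref{eq:ran}. It amounts to an average-case lower bound for estimating a norm on its own unit
ball. The proof in \cite[Section~4]{Kr26}, which is the only one we know of, multiplies a uniform point of the ball by a
random scale, orthonormalizes the measurements and computes the conditional law of the norm given the data. It then
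shows that this law is not concentrated, by means of the Brunn--Minkowski inequality, estimates for ratios of
densities, the removal of two exceptional sets of data, and a distinction of three ranges for the output.

We need none of these steps. We take the uniform distribution, fix $s\in(0,1)$, and ask only whether the norm and the
output lie on the same side of $s$. On a set of inputs with identical data, the algorithm takes a single side, and a
homothety shows that either choice is wrong on a large volume. The resulting inequality is \emph{linear} in the volumes.
It therefore passes to the whole ball by Fubini's theorem, without any conditioning, and integration over $s$ finishes
the proof.

For \eqref{eq:det} we keep Krieg's idea of studying the singular values of a matrix of function values with almost
maximal determinant. The simplification is to maximize over matrices of all orders at once. Then all minors obey the
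same bound, and a single application of the Cauchy--Binet formula replaces the comparison of maximal determinants of
different orders in \cite[Lemma~3.2]{Kr26}.

\subsection*{Remarks}
(1) \emph{Oversampling.} The proof gives a factor of order $n^2$ already for $(2+\eps)n$ deterministic function values,
see Remark~\ref{rem:oversampling}. For $4n-1$ values, a factor of order $n^3$ is stated in \cite{Kr26}.

(2) \emph{Other problems.} In \eqref{eq:det} we actually bound the radius of information. Hence the consequences for
uniform approximation and for finding a maximizer that are drawn in \cite{Kr26} carry over with the new constant.

\subsection*{Organization}
Section~\ref{sec:prelim} fixes the setting. Theorems~\ref{thm:upper} and~\ref{thm:bernstein} are proved in
Sections~\ref{sec:det} and~\ref{sec:ran}. Section~\ref{sec:example}, which is independent of these two sections, proves
Theorem~\ref{thm:lower}. No result of \cite{Kr26} is assumed in the proofs.

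\section{Preliminaries}\label{sec:prelim}

\subsection{Algorithms and their errors}
We use the model of \cite{Kr26}. An algorithm with $n$ linear measurements computes
\[
 y_i=\psi_i(y_1,\dots,y_{i-1})(f)\quad(i=1,\dots,n)\qquad\text{and returns}\qquad A(f)=\varphi(y_1,\dots,y_n)\in\R,
\]
where each $\psi_i(y_1,\dots,y_{i-1})$ is a linear functional on the span of $F$. It uses function values if all these
functionals are point evaluations. The infimum of $\sup_{f\in F}\abs{S(f)-A(f)}$ over all algorithms with $n$ function
values is $e_n^{\dt}(S,F)$.

A randomized algorithm $(A^\omega)$ is an algorithm that depends on an element $\omega$ of a probability space. For each
subspace $V$ spanned by finitely many elements of $F$, the restrictions of the functionals to $V$ and the output are
required to be jointly measurable in $\omega$ and the observed values. Our lower bound uses only the consequence that
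$(\omega,f)\mapsto A^\omega(f)$ is jointly measurable for $f\in V$, where $V$ carries its Borel $\sigma$-algebra. The
infimum of $\sup_{f\in F}\E_\omega\abs{S(f)-A^\omega(f)}$ is $e_n^{\ran}(S,F)$ in the case of $n$ function values and
$e_n^{\ran}(S,F,\all)$ in the case of $n$ linear measurements. Clearly, $e_n^{\ran}(S,F,\all)\le e_n^{\ran}(S,F)$.

\subsection{The radius of information}
For nonempty, convex and symmetric $F$ we put
\[
 \rho_n(F):=\inf_{x_1,\dots,x_n\in D}\ \sup\bigl\{\norm h_\infty\colon h\in F,\ h(x_1)=\dots=h(x_n)=0\bigr\}
\]
and recall from \cite{Wa84,No88} that
\begin{equation}\label{eq:radius}
 e_n^{\dt}(S,F)\le\rho_n(F).
\end{equation}
Indeed, take points for which the inner supremum $\rho$ is finite. If $f,g\in F$ agree at these points, then
$(f-g)/2\in F$ vanishes there, and so $\abs{S(f)-S(g)}\le\norm{f-g}_\infty\le2\rho$. Thus the data confine $S(f)$ to an
interval of length $2\rho$, whose center is an output with error at most $\rho$.

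\section{Bernstein widths and the deterministic error}\label{sec:det}

By \eqref{eq:radius}, we have to show that a class with a large radius of information contains a large ball.

\begin{proposition}\label{prop:det}
Let $F\subset B(D)$ be nonempty, convex and symmetric, and let $2\le d\le m$. Then
\[
 \rho_{m-1}(F)\le m\,2^{m/(m-d+1)}\,b_{d-1}(F).
\]
\end{proposition}

This is a variant of \cite[Proposition~3.1]{Kr26}. The enlargement of a matrix in the first paragraph of the proof and
the construction of the ball in the last one are taken from there; they go back to Krieg and Ullrich
\cite[Section~5.3]{KU26}. For the use of almost maximal determinants in single-index bounds between widths, see
Ullrich~\cite{Ul26}. The identity in the second paragraph is classical.

\begin{proof}
Both sides are homogeneous in $F$. So it suffices to assume $\rho_{m-1}(F)>1$ and to show that
$b_{d-1}(F)\ge\lambda:=2^{-m/(m-d+1)}/m$. Let $G:=\{g\in F\colon\norm g_\infty\le2\}$. Consider all matrices
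$[g_j(x_i)]_{i,j\le r}$ with $g_j\in G$, $x_i\in D$ and $0\le r\le m$, the empty matrix having determinant one. The
supremum $\Gamma$ of their squared determinants lies in $[1,\infty)$. Choose such a matrix $M$ with
$(\det M)^2\ge\Gamma/2$. If its order is less than $m$, then some $h\in F$ with $\norm h_\infty>1$ vanishes at all its
points. Scaling $h$ down to norm $2$ if necessary, we get $h\in G$. Appending $h$ and a point $x$ with $\abs{h(x)}\ge1$
multiplies the determinant by $h(x)$. We may therefore assume that $M=[g_j(x_i)]_{i,j\le m}$ has order $m$.

By the Cauchy--Binet formula, $\det(M^\top M+I)$ is the sum of the squared $m\times m$ minors of the $2m\times m$ matrix
$\bigl[\begin{smallmatrix}M\\ I\end{smallmatrix}\bigr]$. Up to sign, each of these is a minor of $M$ of some order between
$0$ and $m$. Since $\binom{2m}m\le4^m/2$, the singular values $s_1\ge\dots\ge s_m>0$ of $M$ satisfy
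\[
 s_d^{-2(m-d+1)}\le\prod_{i=1}^m\bigl(1+s_i^{-2}\bigr)=\frac{\det(M^\top M+I)}{(\det M)^2}
 \le\frac{\binom{2m}m\Gamma}{\Gamma/2}\le4^m .
\]
That is, $s_d\ge m\lambda$.

Hence there is a $d$-dimensional subspace $W\subset\R^m$ on which $\norm{Mw}_2\ge m\lambda\norm w_2$. For $w\in W$, the
function $f_w:=\sum_jw_jg_j$ satisfies
\[
 \norm{f_w}_\infty\ge\norm{Mw}_\infty\ge m^{-1/2}\norm{Mw}_2\ge m^{1/2}\lambda\norm w_2\ge\lambda\norm w_1 .
\]
So these functions form a $d$-dimensional space. If $\norm{f_w}_\infty\le\lambda$, then $\norm w_1\le1$, and $f_w\in F$
by convexity and symmetry.
\end{proof}

\section{Bernstein widths and the randomized error}\label{sec:ran}

\subsection{Estimating a norm on its unit ball}
The following lemma is the core of the proof. It takes the place of Lemmas~4.1, 4.2 and~4.3 in \cite{Kr26}.

\begin{lemma}\label{lem:norm}
Let $(V,\norm\cdot)$ be a real normed space of dimension $d=r+k$, where $r,k\in\N$, and let $f$ be uniformly distributed
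on its unit ball $B$. If a Borel function $A\colon V\to\R$ is computed by an algorithm with $r$ linear measurements, then
\[
 \E\,\bigl|\norm f-A(f)\bigr|\;\ge\;\frac{k}{(d+1)(2d+k+2)} .
\]
\end{lemma}

The insight that the uncertainty comes from the growth of affine sections of $sB$ with $s$ is Krieg's. Uniform
distributions on convex bodies were used for linear problems in \cite{Ku16,KNU2}, and for estimating the Euclidean norm
on a cube from halfspace queries in \cite{RV08}. Bounding an estimation error by an integral of testing errors is a
familiar device in statistics, as in the bounds of Ziv--Zakai type~\cite{ZZ69}.

\begin{proof}
Fix $s\in(0,1)$, and let $E_s$ be the set of all $f\in B$ for which exactly one of the numbers $\norm f$ and $A(f)$ is
at most $s$. For $0\le j\le r$, the set of all inputs in $V$ that produce given values $y_1,\dots,y_j$ is called a
\emph{cell of level $j$} if it is nonempty. These values determine the first $j$ functionals, so a cell $L$ is an affine
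subspace of dimension at least $d-j\ge k$. We write $\vol_L(X)$ for the Lebesgue measure of $X\cap L$ within $L$, with
respect to a fixed inner product on $V$. We claim that every cell satisfies
\begin{equation}\label{eq:cell}
 \vol_L(E_s)\ge(1-s^{k/2})\,\vol_L(sB).
\end{equation}

On a cell $L$ of level $r$ the output is constant. If it is larger than $s$, then $E_s\cap L=sB\cap L$, and
\eqref{eq:cell} holds. Otherwise, $E_s\cap L=(B\setminus sB)\cap L$. We may assume that there is a point $v\in sB\cap L$.
With $\theta:=s^{-1/2}>1$, the homothety $u\mapsto\theta u-(\theta-1)v$ of $L$ maps $sB\cap L$ into $B\cap L$, because
\[
 \norm{\theta u-(\theta-1)v}\le(2\theta-1)\,s\le\theta^2s=1\qquad\text{for }u\in sB.
\]
Therefore $\vol_L(E_s)\ge(\theta^k-1)\vol_L(sB)\ge(1-\theta^{-k})\vol_L(sB)$, which is \eqref{eq:cell}.

On a cell $L$ of level $j<r$ the next functional is fixed. If it is constant on $L$, then $L$ is also a cell of level
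$j+1$. If not, it slices $L$ into parallel hyperplanes, which are cells of level $j+1$, and \eqref{eq:cell} for these
hyperplanes gives \eqref{eq:cell} for $L$ by Fubini's theorem. The claim follows by downward induction. For $L=V$ it says
that $\P(E_s)\ge(1-s^{k/2})\,s^d$.

Finally, $f\in E_s$ is possible only if $s$ lies between $\norm f$ and $A(f)$. Hence
\[
 \E\,\bigl|\norm f-A(f)\bigr|\ge\int_0^1\P(E_s)\,ds\ge\int_0^1(1-s^{k/2})\,s^d\,ds=\frac{k}{(d+1)(2d+k+2)}.\qedhere
\]
\end{proof}

\begin{remark}
For $r=k=n$ the bound is of order $1/n$. Whether this order holds for the uniform distribution, without a random scale,
was left open after \cite[Lemma~4.2]{Kr26}.
\end{remark}

\subsection{Proof of Theorems~\ref{thm:bernstein} and~\ref{thm:upper}}
It remains to pass from the supremum to the norm, as in \cite[Lemma~2.5]{Kr26}, and to apply Bakhvalov's averaging
argument~\cite{Ba59}.

\begin{proposition}\label{prop:ran}
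Let $F\subset B(D)$ be nonempty, convex and symmetric, let $n,k\in\N$ and put $d:=2n+k$. Then
\[
 b_{d-1}(F)\le\frac{2(d+1)(2d+k+2)}k\;e_n^{\ran}(S,F,\all).
\]
\end{proposition}

\begin{proof}
Suppose that $F$ contains the ball $B=\{f\in V\colon\norm f_\infty\le\lambda\}$, where $\dim V=d$ and $\lambda>0$. Let
$(A^\omega)$ be a randomized algorithm for $S$ with $n$ linear measurements and error $\eps$. The algorithm
$\tilde A^\omega(f):=\max\{A^\omega(f),A^\omega(-f)\}$ needs $2n$ linear measurements. As
$\norm f_\infty=\max\{S(f),S(-f)\}$, we have
\[
 \E_\omega\bigl|\norm f_\infty-\tilde A^\omega(f)\bigr|\le2\eps\qquad\text{for all }f\in B.
\]
Average this over $B$ and exchange the two integrals. For each $\omega$, Lemma~\ref{lem:norm} applies to the norm
$\norm\cdot_\infty/\lambda$ and the algorithm $\tilde A^\omega/\lambda$. This yields
$2\eps\ge\lambda k/\bigl((d+1)(2d+k+2)\bigr)$, as required.
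\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:bernstein} and~\ref{thm:upper}]
Take $d=4n$, $m=8n$ and $k=2n$. Since $m/(m-d+1)\le2$, the bound \eqref{eq:det} follows from \eqref{eq:radius} and
Proposition~\ref{prop:det}. The factor in Proposition~\ref{prop:ran} is $(4n+1)(10n+2)/n\le60n$, which gives
\eqref{eq:ran}. Together they give Theorem~\ref{thm:upper}, as $32\cdot60=1920$.
\end{proof}

\begin{remark}[Less oversampling]\label{rem:oversampling}
For $\eps>0$, take instead $k=\lceil\eps n/2\rceil$, $d=2n+k$ and $m=2n+2k-1$. Then $m-1\le(2+\eps)n$ and
$m/(m-d+1)\le2+4/\eps$. The two propositions show that
\[
 e^{\dt}_{\lfloor(2+\eps)n\rfloor}(S,F)\le C_\eps\,n^2\,e_n^{\ran}(S,F,\all)\qquad\text{for all }n\in\N,
\]
where $C_\eps$ depends only on $\eps$.
\end{remark}

\section{A simpler class with a gain of order \texorpdfstring{$n^{3/2}$}{n\textasciicircum(3/2)}}\label{sec:example}

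We turn to Theorem~\ref{thm:lower}. Let $B_q^d$ be the unit ball of $\ell_q^d$. For $0<\sigma\le1$ we consider
\[
 D:=\{\pm e_1,\dots,\pm e_d\}\cup\sigma B_2^d\qquad\text{and}\qquad
 F_{d,\sigma}:=\bigl\{f_\xi=\ip\cdot\xi\colon\xi\in B_1^d\bigr\}\subset B(D).
\]
This class is bounded, convex and symmetric. Every linear measurement of $\xi$ is a known multiple of a value of $f_\xi$,
and
\[
 S(f_\xi)=p(\xi):=\max\bigl\{\norm\xi_\infty,\ \sigma\norm\xi_2\bigr\}\in[0,1].
\]

The construction is modelled on \cite[Section~5]{Kr26}, where the second term is a multiple of $\norm\xi_1$. From there
we also take the plan of the algorithm: reduce the dimension by hashing, measure the large coordinates exactly, and
estimate the second term. With the Euclidean norm, one matrix of random signs replaces both the Cauchy measurements and
the repeated hashing of \cite{Kr26}, and no medians are needed. Random signs are a standard tool for estimating the
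Euclidean norm \cite{AMS99} and single coordinates \cite{CCF04}.

\subsection{Deterministic algorithms}
The lower bound is a packing argument, compare \cite{Al09} and \cite[Proposition~5.1]{Kr26}.

\begin{proposition}\label{prop:ex-det}
If $d>3^m$ and $0<\sigma\le1$, then $e_m^{\dt}(S,F_{d,\sigma})\ge\frac18$.
\end{proposition}

\begin{proof}
Let $N\colon\R^d\to\R^m$ collect the measurements that a given algorithm makes for the input zero. We find a nonzero
$\xi\in\ker N$ with $\norm\xi_1\le4\norm\xi_\infty$. This suffices, since the inputs $0$ and $\xi/\norm\xi_1$ then lead to
the same output, while their values of $p$ differ by at least $\frac14$.

We may assume $N\ne0$. The set $K:=N(B_1^d)$ is a symmetric convex body in the range of $N$. Each of the $d$ sets
$Ne_j+\frac12K$ lies in $\frac32K$ and takes up a fraction of at least $3^{-m}$ of its volume. So two of them meet, and
$N(e_i-e_j)=Nc$ for some $i\ne j$ and $c\in B_1^d$. Put $\xi:=e_i-e_j-c$. Then $\abs{\xi_i}+\abs{\xi_j}\ge1$, and the other
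coordinates contribute at most $1$ to $\norm\xi_1$. Hence $\norm\xi_1\le2(\abs{\xi_i}+\abs{\xi_j})\le4\norm\xi_\infty$.
\end{proof}

\subsection{Randomized algorithms}
We use the letter $p$ for the above norm in every dimension. Hashing almost preserves it.

\begin{lemma}\label{lem:hash}
Let $\xi\in B_1^d$, let $h(1),\dots,h(d)$ be independent and uniform on $\{1,\dots,M\}$, and put
$z_b:=\sum_{j\colon h(j)=b}\xi_j$ for $b\le M$. Then $z\in B_1^M$ and $\E\abs{p(z)-p(\xi)}\le M^{-1/2}$.
\end{lemma}

\begin{proof}
Clearly $\norm z_1\le\norm\xi_1$. Let $Q$ be the sum of $\abs{\xi_i\xi_j}$ over all ordered pairs $i\ne j$ with
$h(i)=h(j)$. Then $\E Q\le1/M$, and it suffices to show $\abs{p(z)-p(\xi)}\le\sqrt Q$. Expanding squares gives
$\bigl|\norm z_2^2-\norm\xi_2^2\bigr|\le Q$, so the Euclidean norms differ by at most $\sqrt Q$. In a nonempty group
$h^{-1}(b)$, let $u$ be the largest of the numbers $\abs{\xi_j}$ and let $w$ be the sum of the others. Whichever number is
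omitted, the remaining ones add up to at least $w$. Hence $Q\ge(u+w)w\ge w^2$ and
$\bigl|\abs{z_b}-u\bigr|\le w\le\sqrt Q$. Thus the maximum norms also differ by at most $\sqrt Q$.
\end{proof}

\begin{proposition}\label{prop:ex-ran}
Let $k\ge2$ be such that $\sigma:=\sqrt{160\log(k)/k}\le1$. Then, for all $d\in\N$,
\[
 e_{2k}^{\ran}(S,F_{d,\sigma})\le k^{-3/2}+2k^{-2}+\sigma^2\bigl(\sqrt{2/k}+2/k\bigr).
\]
\end{proposition}

\begin{proof}
Let $z$ be as in Lemma~\ref{lem:hash} with $M:=k^3$, and note that $z$ depends linearly on $\xi$. Independently of $h$,
draw a $k\times M$ matrix $G$ of independent uniform signs. Measure $y:=Gz$ and compute
\[
 \hat z:=G^\top y/k\qquad\text{and}\qquad\hat r:=\norm y_2/\sqrt k .
\]
Then measure $z_b$ for the $k$ indices with the largest $\abs{\hat z_b}$, with ties broken by the index, and let $a$ be
the largest absolute value found. Return the minimum of $1$ and $\hat p:=\max\{a,\sigma\hat r\}$. This is a measurable
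algorithm with $2k$ function values. By Lemma~\ref{lem:hash}, replacing $p(\xi)$ with $p(z)$ costs at most $k^{-3/2}$. We
now fix $z$ and put $r:=\norm z_2$. For $z=0$ the output equals $p(z)$, so let $r>0$.

\smallskip
\emph{The Euclidean norm.} The variables $y_i^2$ are independent with mean $r^2$ and variance
$2\sum_{b\ne c}z_b^2z_c^2\le2r^4$. Hence $\Delta:=\abs{\hat r/r-1}$ satisfies
$\E\Delta^2\le\E(\hat r^2/r^2-1)^2\le2/k$.

\smallskip
\emph{The largest coordinate.} We have $\hat z_b-z_b=k^{-1}\sum_i\sum_{c\ne b}G_{ib}G_{ic}z_c$, and for fixed $b$ the
products $G_{ib}G_{ic}$ are independent uniform signs. For such signs $\eta_l$, Hoeffding's inequality \cite{Ho63} states
that $\P(\abs{\sum_l\eta_l\alpha_l}>t)\le2\exp(-t^2/(2\norm\alpha_2^2))$. So the event
$\norm{\hat z-z}_\infty\le\sigma r/4$ fails with probability at most $2Me^{-k\sigma^2/32}=2k^{-2}$. On this event,
\begin{equation}\label{eq:found}
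 p(z)=\max\{a,\sigma r\}.
\end{equation}
This is clear if $\norm z_\infty<\sigma r$. Otherwise let $\abs{z_b}=\norm z_\infty\ge\sigma r$. Every index $c$ with
$\abs{\hat z_c}\ge\abs{\hat z_b}$ has $\abs{z_c}\ge\sigma r/2$, and there are at most $4/\sigma^2\le k$ such indices. So
$z_b$ is measured, and $a=\norm z_\infty$.

\smallskip
\emph{The error.} We show that \eqref{eq:found} implies $\abs{\hat p-p(z)}\le\sigma^2\Delta(1+\Delta)$. If
$r\le\sigma(1+\Delta)$, this follows from $\abs{\hat p-p(z)}\le\sigma\abs{\hat r-r}=\sigma r\Delta$. If
$r>\sigma(1+\Delta)$, then $\norm z_1\le1$ gives
\[
 p(z)\ge\norm z_\infty\ge r^2>\sigma(1+\Delta)\,r\ge\max\{\sigma r,\sigma\hat r\},
\]
so that $p(z)=a=\hat p$. Since $p(z)\in[0,1]$, the truncation at $1$ does not increase the error, and it bounds the error
by $1$ when the event fails. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
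Let $d:=3^m+1$ and $k:=\lfloor n/2\rfloor$. For all but finitely many $n$, Proposition~\ref{prop:ex-ran} applies, and its
bound is of order $n^{-3/2}\log(n+1)$. For the other $n$ we take $\sigma=1$, use that the zero algorithm has error at most
one, and enlarge $C$. In both cases Proposition~\ref{prop:ex-det} gives the deterministic bound for $F=F_{d,\sigma}$.
\end{proof}

\end{document}
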